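# When resampling outperforms reweighting: the minimum that stochastic gradients select in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling and reweighting repair a biased data set in ways that give the same objective, yet stochastic gradient descent (SGD) can settle in different minima under the two. An, Ying and Zhu explained this with a diffusion approximation and left open the multi-dimensional case with state-dependent covariance. We treat that case for the SGD iteration itself. For convex wells of general shape, in any dimension and at any batch size, we find the exponential order of the escape times. When the cheapest exits connect the wells, we also find the order of their long-run masses. This proves that resampling selects the global minimum among wells of equal shape. It also gives the sharp threshold at which reweighting fails, which differs from the one the diffusion predicts. For smooth nonconvex losses whose group gradients conflict, we then construct adaptive sampling proportions under which unbiased SGD follows the Gibbs law of the population loss to exponential order.

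## 1 Introduction

The subgroups of a population often appear in a training set in the wrong proportions. One can compensate by drawing each group as often as it occurs in the population (*resampling*). One can also keep the observed frequencies and scale the losses (*reweighting*). The expected gradient is the same in both cases, but the fluctuations differ. On a nonconvex landscape, the fluctuations decide where SGD spends its time.

An, Ying and Zhu (2021), referred to below as AYZ, studied landscapes in which each group has its own well and has a loss of size $O(\epsilon)$ elsewhere. They replaced SGD by a stochastic differential equation (SDE) and concluded that resampling favors the deepest well, while reweighting may not. Their Lemmas 3–6 are one-dimensional, and their Lemma 7 requires piecewise constant covariance. They name state-dependent covariance in higher dimensions as an open problem.

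**Main contributions.** All our results concern the discrete iteration and use no diffusion approximation.

- Theorem 1 gives escape times and long-run mass ratios for piecewise convex losses in any dimension. The wells may be nonsmooth, and the covariance may be state-dependent and singular.
- Corollaries 2 and 3 state when resampling succeeds and when reweighting fails. They show that the SDE misses both the order of the exponent and the failure threshold, already in the example of AYZ.
- Theorem 5 drops the piecewise structure. Under a condition on the group gradients, an explicit sampling rule makes the long-run mass near $\theta$ equal to $\exp(-[\beta(V(\theta)-\min V)+o(1)]/\eta)$. AYZ obtained a law of this form for the SDE of one piecewise linear example.

**Related work.** The closest follow-up is An and Ying (2021). They sample in proportion to gradient norms so as to equalize the noise across minima. Their argument for global selection uses an SDE in a one-dimensional example, and their general results are local. Theorem 5 reaches their goal with a different rule.

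Azizian, Iutzeler, Malick and Mertikopoulos (2024; 2025) describe invariant measures and hitting times of SGD by variational energies, whose minimizer need not minimize the loss. They assume $C^2$ losses and positive definite noise covariance, and neither is required in Section 3. Section 4 addresses the inverse problem of choosing the sampling so that the energy is proportional to the loss.

Shirokoff and Zaleski (2024) showed for separable losses that the diffusion approximation can fail at long times. Gibbs-type laws have been obtained by injecting noise (Raginsky et al., 2017), by combining injected noise with nonuniform subsampling (Li et al., 2020), and by using momentum with random learning rates (Yoshida et al., 2025). We change only the sampling probabilities and the matching weights.

Our proofs use the excursion and change-of-measure ideas of Freidlin and Wentzell (2012), along with the method of types and the local construction of rate functions (Dembo and Zeitouni, 1998). Equation (6) is a Hamilton–Jacobi equation for the quasi-potential. Hu et al. (2019) discuss its diffusion version for SGD.

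## 2 Problem setup

There are $k\ge2$ groups, with population proportions $a_j>0$ and sampling proportions $f_j>0$. Put $w_j=a_j/f_j$. A sample is a pair $\alpha=(j,\xi)$. The label $\xi$ describes variation within a group and has a fixed law $\mu$ on a finite set. The model of AYZ has a single label.

We write $f_\alpha=f_j\mu_\xi>0$ and $w_\alpha=w_j$. Sample $\alpha$ has loss $V_\alpha$, and the population loss is $V=\sum_{j,\xi} a_j\mu_\xi V_{(j,\xi)}$. With learning rate $\eta$ and batch size $b$, SGD is

$$\theta_{n+1}=\theta_n-\frac\eta b\sum_{l=1}^b w_{\alpha_l}\nabla V_{\alpha_l}(\theta_n),\tag{1}$$

where the $\alpha_l$ are fresh independent draws with probabilities $f_\alpha$. Resampling is the case $f=a$, and any other $f$ is reweighting.

Discontinuous gradients make the existence of a stationary distribution delicate, so we use a wider notion. For any initial law and any Banach limit $\mathrm{LIM}$, we call
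$$\pi(\varphi)=\mathrm{LIM}_n\,\mathbb E\varphi(\theta_n),\qquad \varphi\text{ bounded and Borel},$$
a *long-run distribution*. It is a finitely additive probability with $\pi(P\varphi)=\pi(\varphi)$, where $P$ is the transition operator. Our results hold for all such $\pi$. They therefore hold for every stationary distribution and for every limit point of the time-averaged probabilities.

## 3 Escape analysis

We begin with the example of AYZ:

$$V_1(\theta)=\begin{cases}|\theta+1|-1,&\theta\le0,\\ \epsilon\theta,&\theta>0,\end{cases}\qquad V_2(\theta)=V_1(-\theta).\tag{2}$$

Under resampling with $b=1$, moving from $1$ to $0$ takes about $1/(\epsilon\eta)$ draws from group 1, with almost no interruption by group 2. This suggests an escape probability near $a_1^{1/(\epsilon\eta)}$. Such an event is not determined by the variance of the gradient. The theorem below makes this count rigorous in general.

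**Multi-dimensional results.** Let a compact convex set $K\subset\mathbb R^d$ be partitioned into convex Borel sets $\Omega_1,\dots,\Omega_k$. Let $\Gamma_i=\overline{\Omega_i}\cap\overline{K\setminus\Omega_i}$ be the interface of $\Omega_i$. On $\Omega_i$, a sample from group $i$ has loss $h_i$. Any other sample $\alpha$ has loss $\epsilon u_{i\alpha}$, which we call a *leak*. We assume the following.

- **(A1)** Each $h_i$ is convex and Lipschitz on $\mathbb R^d$, with a unique minimizer $\theta_i^*$ in the interior of $\Omega_i$. SGD uses a Borel subgradient $g_i$ of $h_i$. Each $\nabla u_{i\alpha}$ is bounded and Lipschitz.
- **(A2)** There is $t_0>0$ such that $\theta-tg_i(\theta)\in\Omega_i$ and $\theta-t\nabla u_{i\alpha}(\theta)\in K$ for all $\theta\in\Omega_i$ and $0\le t\le t_0$.
- **(A3)** At each $x\in\Gamma_i$ some leak pushes outward. That is, there are a unit vector $e$ and an $\alpha$ with $\Omega_i\subset\{\theta:(\theta-x)\cdot e\le0\}$ and $\nabla u_{i\alpha}(x)\cdot e<0$.

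By (A2) and convexity, SGD started in $K$ stays in $K$ when $\epsilon$ and $\eta$ are small.

Fix $i$, and let $\alpha$ range over the samples outside group $i$. A *leg* $(t,s)$, with $t\ge0$ and $s_\alpha\ge0$, follows the subgradient flow of $h_i$ for time $t$ and then the field $-\sum_\alpha s_\alpha\nabla u_{i\alpha}$ for unit time. We call $t$ its *own time* and $|s|=\sum_\alpha s_\alpha$ its *leak time*. Its cost is

$$c(s)=\sum_\alpha v_\alpha\log\frac{v_\alpha}{f_\alpha|v|},\qquad v_\alpha=\frac{s_\alpha}{w_\alpha},\quad |v|=\sum_\alpha v_\alpha.\tag{3}$$

A *route* is a finite sequence of legs starting at $\theta_i^*$, and its cost is the sum of their costs. The *barrier* of well $i$ is

$$B_i=\lim_{\rho\downarrow0}\ \inf\{\text{cost of a route ending within }\rho\text{ of }\Gamma_i\}.$$

We assume $B_i<\infty$, which says that the leaks can bring the parameter to the interface.

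For $p\ne i$, write $i\to p$ if a cheapest exit from well $i$ leads to well $p$. Precisely, there must be $\rho_1>0$ with the following property. For all $\delta,\rho>0$, some route of cost at most $B_i+\delta$ ends within $\rho$ of $\Gamma_i$ and keeps distance at least $\rho_1$ from every $\Omega_l$ with $l\ne i,p$.

For $k=2$ both arrows are always present. For larger $k$, strong connectivity of this graph takes the place of the assumption in AYZ that each well has equal barriers on its two sides.

**Theorem 1.** *Assume (A1)–(A3), put $\nu=\epsilon\eta/b$, and let $\epsilon,\eta\to0$ at any relative rate.*

1. *The exit time $\tau_i$ from $\Omega_i$, starting at $\theta_i^*$, satisfies $\nu\log\mathbb E\tau_i\to B_i$.*
2. *If a directed path leads from $q$ to $p$, then $\pi(\Omega_p)\ge\pi(\Omega_q)\,e^{(B_p-B_q-o(1))/\nu}$. In particular, if the graph is strongly connected,*
$$\frac{\pi(\Omega_p)}{\pi(\Omega_q)}=\exp\Big(\frac{b}{\epsilon\eta}\big(B_p-B_q+o(1)\big)\Big).\tag{4}$$
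3. *If $B_p>B_q$ for all $q\ne p$, and $p$ can be reached from every $q$, then $\pi(U)\to1$ for every neighborhood $U$ of $\theta_p^*$.*

In the last case we say that SGD *selects* well $p$. The barriers do not involve $\eta$ or $b$. In this regime, a wrong selection is therefore not repaired by a smaller learning rate or by a larger fixed batch.

**Corollary 2 (resampling).** *Suppose that $u_{i,(j,\xi)}$ does not depend on $j$. Under resampling, $B_i=\Psi_i(a_i)$ for a strictly increasing function $\Psi_i$ determined by $h_i$, $\Gamma_i$, $\mu$ and the leaks.*

*Suppose further that the $\Psi_i$ coincide (as they do for congruent wells), that the $h_i$ have a common negative minimum value, and that the graph is strongly connected. If $a_p$ is the unique largest proportion, resampling selects well $p$. This well contains the global minimizer of $V$ at $\epsilon=0$.*

**Corollary 3 (reweighting).** *Suppose that $u_{i,(j,\xi)}=\xi u_i$, where either $\xi\equiv1$ or $\xi$ is a fair sign. Put $\chi=\exp$ in the first case and $\chi=\cosh$ in the second. Then*

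$$B_i=\lambda_iT_i,\qquad\text{where }\lambda_i>0\text{ solves }\sum_{j\ne i}f_j\,\chi(\lambda_ia_j/f_j)=1.\tag{5}$$

*Here $T_i>0$ is defined like $B_i$, with leg cost $|\sum_\alpha\xi_\alpha s_\alpha|$. Neither $T_i$ nor the graph depends on $a$ or $f$. If the $T_i$ are equal and the graph is strongly connected, the following hold.*

1. *Let $k=2$ and $\xi\equiv1$. Well 2 is selected if $f_2>f^*$, and well 1 is selected if $f_2<f^*$, where $f^*$ is the unique solution of*
$$\frac{f^*\log f^*}{(1-f^*)\log(1-f^*)}=\frac{a_2}{a_1}.$$
2. *Let $k\ge3$. Any well $q$, however small $a_q$ is, is selected when all other groups have a common, sufficiently small sampling proportion.*
3. *Let $\xi\equiv1$. If $a_p>a_q$ and $f_p\ge f_q$, then $B_p>B_q$. Thus reweighting can misrank two wells only if the data set reverses the order of their groups.*

The number $\lambda_i$ is a Cramér–Lundberg exponent, as in ruin theory. It does not depend on the dimension or on the shape of the well.

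For an example with state-dependent covariance, cut $[0,2k]\times[-1,1]^{d-1}$ into $k$ cubes with centers $\theta_i^*$. Near $K$, let $h_i=\frac12(\theta-\theta_i^*)^\top A_i(\theta-\theta_i^*)-1$, where $A_i$ is symmetric and strictly diagonally dominant with positive diagonal. Let the leak gradient be $\pm e_1$ with a fair sign, tapered to zero near the two ends of the row. Small gradient steps for $h_i$ contract the sup-norm distance to $\theta_i^*$. Hence $T_i=1$, adjacent cubes are joined in both directions, and both corollaries apply for all $d$ and $k$.

**Comparison with the SDE.** Example (2) satisfies our assumptions on $K=[-2,2]$, with $T_1=T_2=1$. Three differences appear.

- *The exponent.* For resampling with $b=1$, the ratio of the two masses is $(a_2/a_1)^{(1+o(1))/(\epsilon\eta)}$. The exponent in Lemma 3 of AYZ has order $1/\eta$.
- *The threshold.* Take $a=(0.4,0.6)$. As $\epsilon\to0$, Lemma 4 of AYZ predicts that reweighting fails for $f_2/f_1<\sqrt{1.5}$, that is, for $f_2$ below about $0.55$. The threshold for SGD is $f^*\approx0.282$. Between these values the SDE picks the wrong well.
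- *The leaks.* Doubling the leak on $\theta>0$ gives $T_2=1/2$. With the same $a$, resampling has $B_2=\frac12\log\frac52<\log\frac53=B_1$ and selects the shallow well. A hypothesis on the leaks, as in Corollary 2, is therefore necessary.

The proofs for this section are in Appendix A.

## 4 Adaptive sampling analysis

The last example shows that resampling can fail when the wells are not alike. We now let the proportions depend on $\theta$ and consider smooth losses on $\mathbb R^d$, with no partition and no parameter $\epsilon$. Take $b=1$ and a single label, so that $V=\sum_ja_jV_j$. A group may consist of one data point. We assume the following.

- **(B1)** The $V_j$ are $C^2$, with bounded Hessians and $|\nabla V_j|\le G$. At infinity, $V\to\infty$ and $\liminf|\nabla V|>0$. The critical set $\mathcal C$ of $V$ is finite.
- **(B2)** At each point of $\mathcal C$, the vectors $\nabla V_j$ span $\mathbb R^d$. For some $H$ above all critical values, at each point of $\{V\le H\}\setminus\mathcal C$ some group satisfies $\nabla V_j\cdot\nabla V<0$.

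The second part of (B2) says that some group is able to move the parameter uphill. Some such condition is needed, since SGD may otherwise be unable to cross a barrier at all (Shirokoff and Zaleski, 2024).

Condition (B2) restricts how $V$ is split into groups, and it does not restrict $V$ itself. For instance, it holds for the $2d$ equally weighted losses $V\pm A\,e_l\cdot\theta$ when $A>\sqrt d\sup|\nabla V|$.

Fix $0<\beta<2/G^2$ and put $y_j=a_j\nabla V_j\cdot\nabla V$. On $\{V\le H\}\setminus\mathcal C$, use the proportions

$$f_j=(1-\zeta)a_j+\zeta\frac{y_j^+}{\sum_ly_l^+},\qquad\text{where }\zeta\in(0,1)\text{ solves }\ \sum_jf_j\,e^{-\beta y_j/f_j}=1.\tag{6}$$

Elsewhere use $f=a$. The weights are $w_j=a_j/f_j(\theta)$, so the stochastic gradient remains unbiased. The equation for $\zeta$ makes $e^{\beta V(\theta_n)/\eta}$ a martingale to leading order.

**Lemma 4.** *Equation (6) has a unique solution $\zeta(\theta)$. It is locally Lipschitz on $\{V<H\}\setminus\mathcal C$, and the weights $w_j$ are bounded on $\mathbb R^d$.*

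**Theorem 5.** *Assume (B1) and (B2), and let $\pi_\eta$ be any long-run distributions of SGD with the rule (6). For every open set $O$ that meets $\{V<H\}$,*

$$\lim_{\eta\to0}\eta\log\pi_\eta(O)=-\beta\big(\inf_OV-\min V\big).$$

*In particular, all but an exponentially small part of the mass lies near the global minimizers. For small balls $U_p,U_q$ around any two local minimizers,*

$$\frac{\pi_\eta(U_p)}{\pi_\eta(U_q)}=\exp\Big(-\frac\beta\eta\big(V(\theta_p^*)-V(\theta_q^*)+o(1)\big)\Big).$$

No symmetry or isotropy is assumed, and the chain need not be reversible. The proofs are in Appendix B.

## 5 Discussions

With fixed proportions and small leaks, SGD ranks wells by how unlikely it is to draw a long run of samples from the other groups. Among wells of equal shape, resampling makes this ranking agree with the population proportions, and reweighting can reverse it. With the adaptive rule (6), the ranking agrees with the loss whatever the shapes of the wells.

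The results have several limits. They are asymptotic and give exponents without prefactors. They answer the multi-dimensional question of AYZ for SGD and make no claim about the multi-dimensional SDE. When the cheapest exits do not connect the wells, Theorem 1 gives the exit times but only one-sided bounds on the masses. Finally, the rule (6), like that of An and Ying, needs all $k$ group gradients at each step, and we do not bound its time to equilibrium. It remains open whether estimated gradients would suffice.

## Appendix A. Proofs in Section 3

Constants never depend on $\epsilon$ or $\eta$, which are taken small after all other parameters have been fixed. We use the classical fact that the flow $\dot y\in-\partial h_i(y)$ has unique absolutely continuous solutions and is nonexpansive (Brezis, 1973).

### A.1 Preliminaries

Fix a well $i$. A *block* is a run of consecutive iterations. If a block contains $n_0$ draws from group $i$ and $n_\alpha$ draws of each other sample $\alpha$, its leg is
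$$t=\eta w_in_0/b,\qquad s_\alpha=\nu w_\alpha n_\alpha.$$
Its *size* is $t+|s|$. We record four facts.

(a) The log-sum inequality gives $c(s)\ge|v|\log\frac1{1-f_i}\ge\kappa|s|$ for some $\kappa>0$. The cost is also homogeneous of degree one.

(b) The flow of $h_i$ does not increase the distance to $\theta_i^*$. Every route ending near $\Gamma_i$ therefore has leak time bounded below by a positive constant. In particular $B_i>0$.

(c) Since $K$ is convex, the segment traced by a step that leaves $\Omega_i$ meets $\Gamma_i$. Both ends of such a step lie within $O(\eta)$ of $\Gamma_i$.

(d) By convexity of $h_i$, a single iteration from $\theta\in\Omega_i$ to $\theta'$, with leg $(t,s)$, satisfies

$$|\theta'-\theta_i^*|^2\le|\theta-\theta_i^*|^2-2t\big(h_i(\theta)-h_i(\theta_i^*)\big)+Ct^2+C|s|.\tag{7}$$

In the next lemma, the iteration uses the gradients of well $i$ on all of $\mathbb R^d$. It agrees with SGD up to and including the first exit from $\Omega_i$.

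**Lemma 6 (shadowing).** *Consider $m$ consecutive blocks, each of size at most $\sigma\le1$, with total leak time at most $S$. Let $x_0,\dots,x_m$ be the iterates at the block boundaries. Let $y_0=\theta_i^*,\dots,y_m$ be the corresponding points of the route with the same legs. Whatever the order of the draws within the blocks,*
$$|x_l-y_l|^2\le e^{CS}\big(|x_0-y_0|^2+Cm\sigma^2\big).$$

*Proof.* Within one block, both the iterates and the route move by at most $C\sigma$. Write $x,y$ for their starting points and $x',y'$ for their endpoints. Then
$$x'-x=-t\bar g-\sum_\alpha s_\alpha\nabla u_{i\alpha}(x)+O(|s|\sigma),$$
where $\bar g$ is an average of subgradients at points within $C\sigma$ of $x$. The same formula holds for $y'-y$, with an average $\tilde g$ taken near $y$.

Subgradients are bounded and monotone, so $(\bar g-\tilde g)\cdot(x-y)\ge-C\sigma$. With $E=|x-y|$, we obtain
$$|x'-y'|^2\le E^2+Ct\sigma+C|s|E^2+C|s|\sigma E+C\sigma^2\le(1+C|s|)E^2+C\sigma^2.$$
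Iterating over the blocks proves the claim. ∎

**Lemma 7 (staying).** *For each $0<A<B_i$ there is a ball $N\subset\Omega_i$ around $\theta_i^*$ such that $\mathbb P_\theta(\tau_i\le n)\le ne^{-A/\nu}$ for all $\theta\in N$ and all $n$.*

*Proof.* Fix $A'\in(A,B_i)$. Choose $\rho$ so that every route ending within $\rho$ of $\Gamma_i$ costs at least $A'$. Put $S=A'/\kappa+1$. Let $N\subset\Omega_i$ have radius $r$ with $e^{CS}r^2\le\rho^2/8$, where $C$ is the constant of Lemma 6.

Start in $N$ and stop at the first positive time at which the iterate is in $N$, the iterate is outside $\Omega_i$, or the leak time has reached $S-1$. Call the excursion *bad* in the last two cases. An exit by time $n$ requires a bad excursion starting at the last preceding visit to $N$. It therefore suffices to show that an excursion is bad with probability at most $e^{-A/\nu}$.

On $\Omega_i\setminus N$, the difference $h_i-h_i(\theta_i^*)$ is bounded below by a positive constant. Each iteration has $t=O(\eta)$, so the term $Ct^2$ in (7) can be absorbed. Summing (7) shows that the own time of the excursion is at most a constant $C_1=C_1(r,S)$.

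Cut the excursion into blocks of size between $\sigma/2$ and $\sigma$, the last one possibly smaller. There are $m\le2(C_1+S)/\sigma+1$ blocks. Fix $\sigma$ so small that Lemma 6 gives $|x_m-y_m|\le\rho/2$. For a bad excursion, the associated route either ends within $\rho$ of $\Gamma_i$, by (c), or has leak time at least $S-1$. In both cases it costs at least $A'$.

Now fix a list of counts for the blocks. For one block, put $\bar n=\sum_\alpha n_\alpha$. The multinomial coefficient $\bar n!/\prod_\alpha n_\alpha!$ is at most $\prod_\alpha(\bar n/n_\alpha)^{n_\alpha}$. The probability that $n_0+\bar n$ successive draws have the prescribed counts is thus at most
$$\binom{n_0+\bar n}{n_0}e^{-c(s)/\nu}\le\epsilon^{-n_0}(1-\epsilon)^{-\bar n}e^{-c(s)/\nu}.$$
Summed over the blocks, $n_0$ totals $O(1/\eta)=O(\epsilon/\nu)$ and $\bar n$ totals $O(1/\nu)$. By independence, each list that can come from a bad excursion has probability at most
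$$\exp\big(-[A'-O(\epsilon\log(1/\epsilon))]/\nu\big).$$
Since $m$ is bounded, the number of lists is polynomial in $1/\nu$. A union bound completes the proof. ∎

**Lemma 8 (leaving).** *For each $\delta>0$ there is $M=O(1/\nu)$ such that, from any point of $\Omega_i$, SGD leaves $\Omega_i$ within $M$ steps with probability at least $e^{-(B_i+\delta)/\nu}$. If $i\to p$, the same holds for hitting any fixed ball around $\theta_p^*$.*

*Proof.* We prescribe the draws in three stages, and describe the last stage first.

*Crossing the interface.* Let $x\in\Gamma_i$, with $e$ and $\alpha$ as in (A3). On a ball around $x$ we have $-\nabla u_{i\alpha}\cdot e\ge c_x>0$. Start within a much smaller distance $\rho_x$ of $x$ and draw only $\alpha$. Then $(\theta-x)\cdot e$ grows at rate at least $c_x$ per unit of leak time, so the iterate leaves $\Omega_i$ within leak time $2\rho_x/c_x$. Choose $\rho_x$ so that this takes at most $\delta/\nu$ draws and moves the iterate by at most $\delta$.

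Finitely many of these balls cover the $\rho$-neighborhood of $\Gamma_i$ for some small $\rho\le\delta$. From that neighborhood, the exit has probability at least $e^{-C\delta/\nu}$, with $C$ independent of $\delta$.

*Reaching the bottom.* Draw only from group $i$. By (A2) and (7), the iterate stays in $\Omega_i$ and enters any fixed ball around $\theta_i^*$ within $O(1/\eta)$ steps. This has probability at least $e^{-O(1/\eta)}=e^{-o(1)/\nu}$.

*Following a route.* Take a route of cost at most $B_i+\delta$, stopped when its distance to $\Gamma_i$ first equals $\rho/2$. Split it into $O(1/\sigma)$ legs of size at most $\sigma/2$, each with $t=0$ or $s=0$. The cost is unchanged.

Round each leg to integer counts that fill whole batches. The rounded route converges to the original one as $\epsilon,\eta\to0$. The counts of a leg with $s=0$ occur with probability $e^{-o(1)/\nu}$. By Stirling's formula, those of a leg with $t=0$ occur with probability $e^{-(c(s)+o(1))/\nu}$.

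If $\sigma$ and the starting ball are small, Lemma 6 keeps the iterates within $\rho/4$ of the route. By (c) they remain in $\Omega_i$, and they finish within $\rho$ of $\Gamma_i$.

Together the three stages take $O(1/\nu)$ steps and have probability at least $e^{-(B_i+C\delta)/\nu}$. If $i\to p$, take $\delta<\rho_1/2$ and use a route from the definition of the arrow. The exit point is then closer than $\rho_1$ to the route, so it lies in $\Omega_p$. Draws from group $p$ bring it to the given ball with probability $e^{-o(1)/\nu}$. Renaming $\delta$ finishes the proof. ∎

### A.2 Proof of Theorem 1

*Part 1.* Lemma 7 gives $\mathbb E\tau_i\ge e^{A/\nu}/4$ for each $0<A<B_i$. Repeating the attempt of Lemma 8 every $M$ steps gives $\mathbb E\tau_i\le Me^{(B_i+\delta)/\nu}$.

*Part 2.* Suppose that $q\to p$. Fix $0<A<B_p$ and put $L=\lfloor e^{A/\nu}/2\rfloor$. By Lemmas 7 and 8 and the strong Markov property, SGD started anywhere in $\Omega_q$ lies in $\Omega_p$ at all times from $M$ to $L$ with probability at least $\frac12e^{-(B_q+\delta)/\nu}$.

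For $n\ge L$ and $1\le l\le L/M$, consider the events
$$\{\theta_{n-lM}\in\Omega_q\}\cap\{\theta_{n'}\in\Omega_p\text{ for all }n-(l-1)M\le n'\le n\}.$$
They are disjoint, and each implies $\theta_n\in\Omega_p$. Adding their probabilities and taking the Banach limit in $n$ gives
$$\pi(\Omega_p)\ge\tfrac12\lfloor L/M\rfloor e^{-(B_q+\delta)/\nu}\,\pi(\Omega_q).$$
Since $A$ and $\delta$ are arbitrary, this proves the bound for one arrow. Along a path the exponents telescope. If the graph is strongly connected, all masses are positive and the bound holds in both directions, which gives (4).

*Part 3.* By Part 2, $\pi(K\setminus\Omega_p)\to0$. Let $\varphi=|\theta-\theta_p^*|^2$. In one iteration from $\Omega_p$ we have $\mathbb Et=\eta a_p$, so (7) gives
$$P\varphi-\varphi\le-2\eta a_p\big(h_p-h_p(\theta_p^*)\big)+C\eta(\eta+\epsilon)\quad\text{on }\Omega_p.$$
Elsewhere $P\varphi-\varphi\le C\eta$. Since $\pi(P\varphi-\varphi)=0$, it follows that $\pi\big((h_p-h_p(\theta_p^*))1_{\Omega_p}\big)\to0$. The minimizer of $h_p$ is unique, so the mass concentrates at $\theta_p^*$. ∎

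### A.3 Proof of Corollary 2

The motion along a leg depends on $s$ only through the sums $s_\xi=\sum_{j\ne i}s_{(j,\xi)}$. Under resampling $v=s$. By the log-sum inequality, the least value of (3) for given sums is
$$|s|\log\frac1{1-a_i}+\sum_\xi s_\xi\log\frac{s_\xi}{\mu_\xi|s|},$$
attained at $s_{(j,\xi)}=s_\xi a_j/(1-a_i)$. This value depends on $a$ only through $a_i$. By (b), the total leak time is bounded below, so the barrier is strictly increasing in $a_i$.

The selection of well $p$ follows from Theorem 1(3). At $\epsilon=0$ the minimum of $V$ on $\Omega_i$ is $a_ih_i(\theta_i^*)$, which is smallest for $i=p$. ∎

### A.4 Proof of Corollary 3

By the equation for $\lambda_i$, the numbers $q_\alpha^\pm=f_\alpha e^{\pm\lambda_iw_\alpha\xi_\alpha}$ form a probability vector. When $\xi\equiv1$, only the plus sign is used. We have
$$c(s)\mp\lambda_i\sum_\alpha\xi_\alpha s_\alpha=\sum_\alpha v_\alpha\log\frac{v_\alpha}{q_\alpha^\pm|v|}\ge0,$$
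with equality when $v$ is proportional to $q^\pm$. For such $v$, the sum $\sum_\alpha\xi_\alpha s_\alpha$ has sign $\pm$ and can be given any magnitude. The motion depends on $s$ only through this sum. The least cost of a given motion is therefore $\lambda_i|\sum_\alpha\xi_\alpha s_\alpha|$. This proves (5) and shows that the graph does not depend on $a$ or $f$. It remains to compare the $\lambda_i$ and apply Theorem 1(3).

*Part 1.* Here $\lambda_2=(f_1/a_1)\log(1/f_1)$ and $\lambda_1=(f_2/a_2)\log(1/f_2)$. Put
$$R(x)=\frac{-\log x}{1-x}=\int_0^1\frac{dt}{1-t(1-x)}.$$
Then $\lambda_2>\lambda_1$ exactly when $R(f_2)/R(1-f_2)<a_2/a_1$. Since $R$ is strictly decreasing, this ratio decreases strictly from $\infty$ to $0$ as $f_2$ runs over $(0,1)$.

*Part 2.* Let $f_j=f_0$ for all $j\ne q$. Since $\chi(x)\le e^x$ for $x\ge0$, equation (5) gives
$$\lambda_q\ge f_0\log\frac1{(k-1)f_0}.$$
For $p\ne q$, equation (5) reads $\sum_{j\ne p}f_j(\chi(\lambda_pw_j)-1)=f_0$. Keeping only a term $l\ne p,q$ gives $\chi(\lambda_pa_l/f_0)\le2$, and so $\lambda_p\le2f_0/a_l$. Thus $\lambda_q>\lambda_p$ when $f_0$ is small.

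*Part 3.* Put $\lambda=\lambda_q$. From $\sum_{j\ne q}f_j(e^{\lambda w_j}-1)=f_q$ we get $\lambda a_p\le f_q$. The function $x\mapsto xe^{\lambda a_p/x}$ increases for $x\ge\lambda a_p$, so
$$f_pe^{\lambda w_p}\ge f_qe^{\lambda a_p/f_q}>f_qe^{\lambda w_q}.$$
Hence $\sum_{j\ne p}f_je^{\lambda w_j}<1$, which means $\lambda_p>\lambda_q$. ∎

## Appendix B. Proofs in Section 4

### B.1 Proof of Lemma 4

At a critical point, the vectors $a_j\nabla V_j$ span $\mathbb R^d$ and sum to zero. By compactness of the sphere, there is $\gamma>0$ such that, throughout a neighborhood of $\mathcal C$,

$$\min_j a_j\nabla V_j(\theta)\cdot e\le-\gamma\quad\text{for every unit vector }e.\tag{8}$$

By (B2) and compactness, after decreasing $\gamma$ we have $\min_jy_j\le-\gamma|\nabla V|$ on all of $\{V\le H\}$.

Fix a noncritical point of this set, and let $\Phi(\zeta)=\sum_jf_je^{-\beta y_j/f_j}$. This function is convex on $[0,1)$, because $x\mapsto xe^{-\beta y/x}$ is convex for $x>0$. It tends to infinity as $\zeta\to1$, because some $y_j$ is negative.

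Hoeffding's lemma states that $\mathbb Ee^X\le e^{\mathbb EX+r^2/2}$ when $|X|\le r$. It gives
$$\Phi(0)\le\exp\big(-(\beta-\beta^2G^2/2)|\nabla V|^2\big)<1.$$
So $\Phi=1$ has a unique root, and $\Phi'>0$ there. By the implicit function theorem, the root is a smooth function of $y$ and $y^+/\sum_ly_l^+$. It is therefore locally Lipschitz in $\theta$.

To bound the weights, put $x_l=\beta y_l/f_l$. Since $\sum_ly_l=|\nabla V|^2$, equation (6) says
$$\sum_lf_l(e^{-x_l}-1+x_l)=\beta|\nabla V|^2.$$
All terms are nonnegative. A term with $y_j\le-\gamma|\nabla V|$ is at least $f_jx_j^2/2\ge\beta^2\gamma^2|\nabla V|^2/(2f_j)$. Hence $(1-\zeta)a_j=f_j\ge\beta\gamma^2/2$. Every weight is then at most $1/(1-\zeta)\le2/(\beta\gamma^2)$. At all remaining points the weights equal 1. ∎

### B.2 Proof of Theorem 5

**Step 1: a rate function.** Take any sequence $\eta\to0$. Pass to a subsequence along which $J(U)=-\lim\eta\log\pi_\eta(U)\in[0,\infty]$ exists for every open ball $U$ with rational center and radius. It suffices to prove the theorem along this subsequence.

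Put $I(x)=\sup_{U\ni x}J(U)$. For open $O$ and compact $Q$, monotonicity and finite covers give

$$\liminf\eta\log\pi_\eta(O)\ge-\inf_OI,\qquad\limsup\eta\log\pi_\eta(Q)\le-\inf_QI.\tag{9}$$

We will show that $W=I-\beta V$ is constant on $\{V<H\}$. Until the last step, the value $+\infty$ is allowed.

We use the following *transfer principle*. Suppose that for every $\delta>0$ and every rational ball $U\ni x'$ there is a neighborhood $U_0$ of $x$ with this property: for small $\eta$, each $\theta\in U_0$ has some $n\le C/\eta$ with $P^n(\theta,U)\ge e^{-(A+\delta)/\eta}$. Then $I(x')\le I(x)+A$. Indeed, invariance gives
$$(C/\eta+1)\,\pi_\eta(U)\ge\sum_{0\le n\le C/\eta}\pi_\eta(P^n1_U)\ge e^{-(A+\delta)/\eta}\pi_\eta(U_0).$$

**Step 2: continuity at critical points.** Let $\theta$ and $x'$ be near a critical point, and let $U\ni x'$ be a ball. Apply (8) with $e$ pointing from the current iterate to $x'$. Since $w_j\ge a_j$, as long as the iterate is outside $U$ some draw reduces its distance to $x'$ by at least $\gamma\eta/2$. By Lemma 4, the probability of that draw is bounded below.

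Thus $U$ is reached within $2|\theta-x'|/(\gamma\eta)$ steps with probability at least $e^{-C|\theta-x'|/\eta}$. By transfer, $I(x')\le I(x)+C|x-x'|$ for all $x,x'$ near the critical point. So $W$ is continuous there as an extended real function.

**Step 3: moving uphill.** Put $\Lambda(t)=\sum_jf_je^{-ty_j/f_j}$. This function is convex, with $\Lambda(0)=1$ and $\Lambda'(0)=-|\nabla V|^2$. We have $\Lambda(\beta)=1$ on $\{V\le H\}$, and $\Lambda(\beta)\le1$ elsewhere by Hoeffding's lemma.

On $\{V<H\}\setminus\mathcal C$, the numbers $\hat f_j=f_je^{-\beta y_j/f_j}$ are therefore probabilities. The field $F=-\sum_j\hat f_jw_j\nabla V_j$ is bounded and locally Lipschitz there, and $F\cdot\nabla V=\Lambda'(\beta)>0$.

Consider an orbit of $F$ in this set that runs from $x$ to $x'$ in time $T$. In a tube around it, draw the groups with probabilities $\hat f$ while keeping the weights $w_j$. Each step is then $\eta F$ plus a martingale difference of size $O(\eta)$. Fix a small $\delta>0$ and start close enough to $x$. By Doob's and Gronwall's inequalities, the modified chain stays within $\delta$ of the orbit, at corresponding times, for $n=\lfloor T/\eta\rfloor$ steps with probability at least $1/2$.

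A draw of group $j$ changes $V$ by $-\eta y_j/f_j+O(\eta^2)$. On the event above, the likelihood ratio of the original chain to the modified chain is thus
$$\prod_{\text{steps}}e^{\beta y_j/f_j}=\exp\Big(-\frac\beta\eta\big(V(\theta_n)-V(\theta_0)\big)+O(1)\Big).$$
Transfer gives $I(x')\le I(x)+\beta(V(x')-V(x))$, that is, $W(x')\le W(x)$.

Now let $D$ be a component of $\{V<\ell\}$ with $\ell\le H$, and let $x\in D$ be noncritical. Its backward orbit under $F$ stays in the compact set $D\cap\{V\le V(x)\}$. This orbit must accumulate at a critical point. Otherwise it would exist for all time, and $V$ would decrease along it at a rate bounded away from zero. Step 2 then yields

$$W(x)\le\max_{z\in\mathcal C\cap D}W(z)\qquad(x\in D).\tag{10}$$

**Step 4: the opposite inequality.** Fix $0<\beta'<\beta$ and put $\psi=e^{\beta'V/\eta}$. Let $N$ be the union of the balls of radius $r$ around the points of $\mathcal C$. Taylor expansion gives $P\psi=(\Lambda(\beta')+O(\eta))\psi$ uniformly on $\mathbb R^d$.

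Outside $N$, the gradient $|\nabla V|$ is bounded below, and $\Lambda''$ is uniformly bounded on $[0,\beta]$. So $\Lambda(t_1)$ is uniformly below 1 there for some small $t_1\in(0,\beta')$. By convexity on $[t_1,\beta]$, the same is true of $\Lambda(\beta')$. For some $c>0$ and all small $\eta$, we obtain

$$P\psi\le(1-c)\psi\ \text{ outside }N,\qquad P\psi\le2\psi\ \text{ on }N.\tag{11}$$

Let $D$ be a component of $\{V<\ell\}$, where we now also allow $\ell=\infty$. For $\ell'<\ell$ put $D'=D\cap\{V<\ell'\}$. The closure of $D'$ is a compact subset of $D$, so for small $\eta$ one step from $D'$ stays in $D$.

Let $\tilde\psi$ equal $\psi$ on $D'$ and $e^{\beta'\ell'/\eta}$ elsewhere. Since $\tilde\psi\le\psi$ on $D$, we have $P\tilde\psi\le P\psi$ on $D'$. Outside $D'$, the function $\tilde\psi$ takes its maximum value, so $P\tilde\psi\le\tilde\psi$ there. Combining (11) with $\pi_\eta(P\tilde\psi-\tilde\psi)=0$ gives

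$$\pi_\eta(\psi1_{D'})\le(1+1/c)\,\pi_\eta(\psi1_{D'\cap N}).\tag{12}$$

Given $x\in D$, choose $\ell'\in(V(x),\ell)$. For small $r$, the only balls of $N$ that meet $D'$ are centered in $D$. Apply (9) to the two sides of (12), then let $r\to0$ and $\beta'\to\beta$. The result is

$$W(x)\ge\min_{z\in\mathcal C\cap D}W(z)\qquad(x\in D).\tag{13}$$

**Step 5: $W$ is constant.** Let $\ell_1<\dots<\ell_m$ be the critical values, and put $\ell_{m+1}=H$. We show by induction on $n$ that $W$ is constant on each component of $\{V<\ell_n\}$. For $n=1$ this set is empty.

Assume the claim for $n$, and let $D$ be a component of $\{V<\ell_{n+1}\}$. For $\ell_n<\ell<\ell_{n+1}$, the gradient flow retracts $D$ onto $D\cap\{V\le\ell\}$, so these compact sets are connected. Their decreasing intersection $D_0=D\cap\{V\le\ell_n\}$ is connected as well.

The set $D_0$ is the union of closed pieces of two kinds:

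- the closures of the components of $D\cap\{V<\ell_n\}$;
- the single critical points of $D$ at level $\ell_n$.

There are finitely many pieces, since each component contains a local minimizer. Assign to a piece of the first kind the constant value of $W$ on its component. Assign to a piece $\{z\}$ the value $W(z)$.

Near a noncritical point at level $\ell_n$, the set $\{V<\ell_n\}$ is diffeomorphic to a half-ball. Distinct pieces can therefore meet only at critical points, and by Step 2 pieces that meet have equal values. Since $D_0$ is connected, all the values agree. Thus $W$ is constant on $\mathcal C\cap D$, and by (10) and (13) it is constant on $D$. This completes the induction.

For $\ell>\ell_m$, the gradient flow retracts $\mathbb R^d$ onto $\{V\le\ell\}$. Hence $\{V<H\}$ is connected, and $W$ equals a single constant $W_0$ on it.

**Step 6: conclusion.** For fixed $\eta$, (11) gives $P\psi\le(1-c)\psi+C_\eta$. Hence $\sup_n\mathbb E_\theta\psi(\theta_n)\le\psi(\theta)+C_\eta/c$, and the laws of the iterates are tight for any initial law. It follows that $\pi_\eta\{V\ge\ell'\}\to0$ as $\ell'\to\infty$.

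Take $D=\mathbb R^d$ in (12), in which case the required smallness of $\eta$ does not depend on $\ell'$. Letting $\ell'\to\infty$ gives, for every real $\ell$,
$$\pi_\eta\{V\ge\ell\}\le(1+1/c)\,e^{-\beta'\ell/\eta}\,\pi_\eta(\psi1_N).$$
Passing to the limit as in Step 4, we obtain

$$\limsup\eta\log\pi_\eta\{V\ge\ell\}\le-\beta\ell-W_0.\tag{14}$$

The choice $\ell=\min V$ shows that $W_0\le-\beta\min V$. The reverse inequality holds because $I\ge0$ at a global minimizer. Therefore $I=\beta(V-\min V)$ on $\{V<H\}$.

For an open set $O$ meeting $\{V<H\}$, the lower bound of the theorem now follows from (9). The upper bound follows from (14) with $\ell=\inf_OV$. ∎
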